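# Empirical Quantizer Design for an Unknown Noisy Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A vector quantizer is to be designed for a known bounded source in $\mathbb R^k$ and a discrete memoryless channel with $N$ inputs, $N$ outputs, and unknown transition probabilities. The designer may test the channel $n$ times, adaptively. The minimax excess mean-squared error is studied for a fixed source and large $N$. For every nonconstant scalar source, its exact order is shown to be $\min\{1,\,N^2/(n\log N)+\sqrt{N\log N/n}\}$. For every source with a bounded density in dimension $k\ge2$, it is $\min\{1,\,N^2/n+N^{1-1/k}/\sqrt n\}$ up to powers of $\log N$. For every nonconstant source, the excess distortion can be made to vanish as $N\to\infty$ if and only if $n\gg N^2/\log N$. If the test symbols must be chosen in advance, the condition becomes $n\gg N^2$.

***Index Terms*—** Channel noise, empirical vector quantizer design, joint source-channel coding, minimax rates, pilot symbols.

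## I. Introduction

The design of a quantizer for a noisy channel requires the statistics of both the source and the channel. When both are known, locally optimal designs can be found by iteration [1], [2]. The cost of learning the source from training data has been studied thoroughly for noiseless channels, from consistency [3] to minimax rates [4], [5]. Linder, Lugosi, and Zeger [6] extended the theory to noisy channels. They showed that $m$ source samples give excess distortion $O(\sqrt{\log m/m})$, provided the transition probabilities are known.

The cost of learning the channel is less well understood, although transmitters and receivers are now trained directly on channel measurements [7]. The closest theoretical work concerns channel coding. Weinberger [8] gave generalization bounds for learning codebooks and decoders from samples of additive noise, and Liu, Zhang, and Poor [9] studied learning a decoding metric and a rate for a discrete channel. Mahmood, Viswanathan, and Du [10] treat source-channel coding over unknown channels in the limit of large block length. For the quantizers of [6], we know of no earlier lower bound on the number of channel measurements. We also know of no upper bound beyond the elementary one: estimating each row of an $N\times N$ channel in total variation, with $n$ measurements in all, gives excess distortion $O(N/\sqrt n)$.

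The problem differs from learning the source in two ways. First, the encoder selects the rows of the channel that it uses, so it can exploit the estimation errors of a few rows. Second, the designer selects the measurements, and may do so adaptively.

Section II gives the definitions. Throughout, the source is bounded and its dimension $k$ is fixed. In Section III, Theorem 1 shows that the quantizer optimized for the empirical channel has excess distortion at most
$$\frac{N^2}{n}+\frac{N^{\max(1/2,\,1-1/k)}}{\sqrt n}$$
up to logarithmic factors. The main step is a structural fact: over any channel, nearly optimal decoders have approximations whose complexity is governed by the dimension of the source. In Section IV, Theorem 2 gives a two-stage design which divides the first term by $\log N$. This holds for all $n$ if $k=1$, and for $n\le N^{2+2/k-\eta}$, with any fixed $\eta>0$, if $k\ge 2$. In Section V, Theorem 3 gives lower bounds for large $N$. They match Theorem 2 up to constants for every nonconstant source, and they match Theorem 1 up to logarithmic factors for every source with a bounded density. In particular, the source dimension affects the exponent of $N$ only when it exceeds two.

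The logarithmic gain comes from the fact that the distortion attainable with an encoder can be estimated before its decoder can be learned. Such effects are known in property estimation [11]–[13] and in learning [14]. We take the methods of polynomial bias correction and moment matching from [11]–[13], [15].

## II. Preliminaries

### A. Vector Quantizers for Noisy Channels

The source $X$ has distribution $P$ on the closed unit ball $\mathbb B\subset\mathbb R^k$. A channel $W$ has rows $W_1,\dots,W_N$, which are probability vectors on $[N]=\{1,\dots,N\}$, where $N\ge3$. A quantizer $Q=(e,y)$ consists of a measurable encoder $e:\mathbb B\to[N]$ and a decoder $y=(y_1,\dots,y_N)\in\mathbb B^N$. Codevectors outside $\mathbb B$ are never useful. The distortion is
$$D(Q,W)=E\sum_j W_{e(X)}(j)\,\|X-y_j\|^2 .$$
Its minimum over $e$ is continuous in $y$, so an optimal quantizer exists. Denote its distortion by $D^*(W)$. The *excess distortion* of $Q$ is $\varepsilon(Q)=D(Q,W)-D^*(W)$.

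Write $\pi_i=P\{e(X)=i\}$. Since the loss lies in $[0,4]$,
$$|D(Q,W)-D(Q,W')|\le 2\sum_i\pi_i\|W_i-W_i'\|_1. \tag{1}$$
Let $\|y\|_{W_i}^2=\sum_jW_i(j)\|y_j\|^2$. The *centroid decoder* $y^e$ maps each output to the conditional mean of $X$ given that output. It satisfies
$$D((e,y),W)=D((e,y^e),W)+\sum_i\pi_i\|y-y^e\|_{W_i}^2 . \tag{2}$$

### B. Design from Pilot Symbols

A design procedure knows $P$ but not $W$. It sends at most $n$ *pilot symbols* through the channel, observes the outputs, and returns a quantizer $\hat Q$. It may be randomized, and each pilot may depend on the earlier outputs. The minimax excess distortion is
$$\Delta_n=\inf_{\text{procedures}}\ \sup_W\ E\big[D(\hat Q,W)-D^*(W)\big].$$
Let $\Delta_n^{\rm fix}\ge\Delta_n$ be the same quantity for procedures that choose all pilots in advance.

Logarithms are natural. The letters $C,c$ denote positive constants that may change from line to line. They never depend on $N$, $n$, or $W$. In Section III they depend only on $k$, in Section IV also on $\eta$, and in Section V also on $P$. We write $a\asymp b$ if $cb\le a\le Cb$. Define
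$$V=\begin{cases}\log N,&k=1,\\ \log^3N,&k=2,\\ N^{1-2/k}(\log N)^{2/k},&k\ge3.\end{cases}$$

## III. Empirical Design for Unknown Channels

Send each input $s=\lfloor n/N\rfloor$ times, and let $\hat W_i$ be the empirical distribution of the outputs for input $i$.

**Theorem 1:** Let $n\ge N$. For every source in $\mathbb B$, every channel $W$, and every data-dependent quantizer $\hat Q$,
$$E\,\varepsilon(\hat Q)\le 2E\big[D(\hat Q,\hat W)-D^*(\hat W)\big]+C\left(\frac{N^2}{n}+\sqrt{\frac{NV}{n}}\right).$$
In particular, a quantizer optimal for $\hat W$ has expected excess distortion at most $C(N^2/n+\sqrt{NV/n})$.

The first term allows the source to be unknown as well. Suppose $\hat Q$ is designed for $\hat W$ from $m$ independent source samples, as in [6]. Theorem 1 of [6], applied conditionally on $\hat W$, bounds that term by $16\sqrt{(kN+1)\log m/m}+O_{k,N}(m^{-1/2})$.

The proof uses two lemmas. The idea of the first is to merge encoder cells at random. With the decoder held fixed, merging costs little. Readjusting the decoder afterwards therefore gains little, since the original quantizer was nearly optimal. By (2), the original decoder is then close to the centroid decoder of a simple encoder. Cells are merged according to the sum of the source vector and its mean reproduction, a device suggested by Minty's parametrization of monotone maps [16].

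**Lemma 1:** For every $W$ there are sets of decoders $\mathcal Y_1\subset\dots\subset\mathcal Y_N$, containing the zero decoder, with $\log|\mathcal Y_K|\le CK\log N$, such that every $Q=(e,y)$ satisfies
$$\sum_i\pi_i\min_{y'\in\mathcal Y_K}\|y-y'\|_{W_i}^2\le 2\varepsilon(Q)+CK^{-2/k}. \tag{3}$$
Moreover, for each $K\le N$, some quantizer using at most $K$ channel inputs has excess distortion at most $CK^{-2/k}$.

*Proof:* Put $\bar y_i=\sum_jW_i(j)y_j$ and $z(x)=x+\bar y_{e(x)}$. Partition $2\mathbb B$ into at most $K$ sets of diameter at most $CK^{-1/k}$. Let $S_1,S_2,\dots$ be those preimages under $z$ that have positive probability. Draw $X_l$ from $P(\cdot\mid S_l)$, independently for each $l$, and let the random encoder $e'$ equal $e(X_l)$ on $S_l$. Its input probabilities $\pi_i'$ satisfy $E\pi'_i=\pi_i$.

Let $X$ be independent of the $X_l$, and set $X'=X_l$ when $X\in S_l$. The pair $(X,X')$ is exchangeable. The expected loss of sending $x$ by input $i$ is $\|x\|^2-2\langle x,\bar y_i\rangle$ plus a term depending only on $i$. Hence
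$$\begin{aligned}E\,D((e',y),W)-D(Q,W)&=2E\langle X,\bar y_{e(X)}-\bar y_{e(X')}\rangle\\&=E\langle X-X',\bar y_{e(X)}-\bar y_{e(X')}\rangle\\&\le\tfrac14E\|z(X)-z(X')\|^2\le CK^{-2/k},\end{aligned}$$
where we used $\langle a,b\rangle\le\|a+b\|^2/4$. Taking $Q$ optimal proves the last assertion of the lemma. For general $Q$, identity (2) and the inequality $D((e',y^{e'}),W)\ge D^*(W)$ give
$$E\sum_i\pi_i'\|y-y^{e'}\|_{W_i}^2\le\varepsilon(Q)+CK^{-2/k}. \tag{4}$$

Let $\mathcal Y_K$ consist of the decoders
$$j\mapsto\frac{\sum_{l\le K}p_lW_{i_l}(j)\,x_l}{\sum_{l\le K}p_lW_{i_l}(j)}\qquad(0/0=0). \tag{5}$$
Here $i_l\in[N]$, the $p_l\in[0,1]$ are multiples of $N^{-3}$, and the $x_l$ belong to a fixed $1/N$-net of $\mathbb B$ with at most $(3N)^k$ points. These sets are nested and have the stated size.

The decoder $y^{e'}$ has the form (5), with $p_l=P(S_l)$ and with $x_l$ the centroid of $S_l$. Round each $p_l$ upward. The denominators change from $q_j$ to $\tilde q_j\ge q_j$, and $\sum_j(\tilde q_j-q_j)\le N^{-2}$. Codevector $j$ moves by at most $2(1-q_j/\tilde q_j)$, so the mean-squared movement under $q$ is at most $4N^{-2}$. Rounding the $x_l$ moves each codevector by at most a further $1/N$. We obtain $\tilde y\in\mathcal Y_K$ with
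$$\sum_i\pi'_i\|y^{e'}-\tilde y\|_{W_i}^2\le 9N^{-2}\le 9K^{-2/k}.$$
Since $E\pi_i'=\pi_i$, the left side of (3) is at most $E\sum_i\pi_i'\|y-\tilde y\|_{W_i}^2$. Now (3) follows from (4). ∎

**Lemma 2:** Let $\mathcal Y_K$ be any nonrandom sets with the properties in Lemma 1, and let $\hat W$ be formed from $s\ge1$ outputs per input. There is a random variable $\Lambda\ge1$ with $E\Lambda\le C$ such that, simultaneously for all $Q=(e,y)$,
$$|D(Q,\hat W)-D(Q,W)|\le\tfrac12\varepsilon(Q)+C\Lambda\left(\frac Ns+\sqrt{\frac Vs}\right). \tag{6}$$
If $y\in\mathcal Y_{K_0}$, where $K_0\le N/\log N$ is a power of two, then $N/s$ may be replaced by $K_0\log N/s$.

*Proof:* Define
$$\zeta_i(y)=\sum_j\big(\hat W_i(j)-W_i(j)\big)\,\big(y_j,\|y_j\|^2\big)\in\mathbb R^{k+1}.$$
The left side of (6) is at most $3\sum_i\pi_i\|\zeta_i(y)\|$. Put $h_i^2=\sum_j\big(\hat W_i(j)^{1/2}-W_i(j)^{1/2}\big)^2$. Let $\Lambda$ be the smallest number, at least one, such that $\max_i h_i^2\le\Lambda N/s$ and
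$$\|\zeta_i(y')-\zeta_i(y'')\|\le\|y'-y''\|_{W_i}\sqrt{\frac{\Lambda K\log N}{s}}+\frac{\Lambda K\log N}{s} \tag{7}$$
for all $i$, all $K$, and all $y',y''\in\mathcal Y_K$.

We claim that $P\{\Lambda>t\}\le Ce^{-ct}$, so that $E\Lambda\le C$. For (7), apply Bernstein's inequality to each coordinate and take a union bound. For the condition on $h_i$, use $h_i^2\le \mathrm{KL}(\hat W_i\|W_i)$ and Agrawal's inequality [17], which gives $E\exp\{\frac s2\mathrm{KL}(\hat W_i\|W_i)\}\le2^{N-1}$.

Fix $Q$ and write $\varepsilon=\varepsilon(Q)$. Let $y^{i,K}$ be a member of $\mathcal Y_K$ nearest to $y$ in $\|\cdot\|_{W_i}$, and let $\delta_{i,K}$ be its distance from $y$. By (3) and the Cauchy–Schwarz inequality,
$$\sum_i\pi_i\delta_{i,K}\le C(\sqrt\varepsilon+K^{-1/k}). \tag{8}$$
For each $i$, apply (7) along the chain $0,y^{i,1},y^{i,2},y^{i,4},\dots,y^{i,K_0}$. The first link has length at most one, and $\|y^{i,2K}-y^{i,K}\|_{W_i}\le2\delta_{i,K}$. Averaging over $i$ gives
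$$\sum_i\pi_i\|\zeta_i(y^{i,K_0})\|\le C\left(\sqrt{\frac{\varepsilon\Lambda K_0\log N}{s}}+\frac{\Lambda K_0\log N}{s}+\sqrt{\frac{\Lambda\log N}{s}}\sum_{K}K^{1/2-1/k}\right),$$
where $K$ runs over the powers of two up to $K_0$. The last term is at most $C\sqrt{\Lambda V/s}$. If $y\in\mathcal Y_{K_0}$, we may take $y^{i,K_0}=y$. The second assertion then follows from the arithmetic-geometric mean inequality.

For general $y$, let $K_0$ be the largest power of two not exceeding $N/\log N$. The identity $a-b=2\sqrt b(\sqrt a-\sqrt b)+(\sqrt a-\sqrt b)^2$ yields
$$\|\zeta_i(y)-\zeta_i(y^{i,K_0})\|\le C(\delta_{i,K_0}h_i+h_i^2).$$
Average this using (8), and note that $NK_0^{-2/k}\le CV$. Together with the chain bound, this shows that the left side of (6) is at most
$$C\big(\sqrt{\varepsilon\Lambda N/s}+\Lambda N/s+\sqrt{\Lambda V/s}\big),$$
which implies (6). ∎

*Proof of Theorem 1:* Let $Q^*$ be optimal for $W$. Apply (6) to $\hat Q$ and to $Q^*$, and use $D^*(\hat W)\le D(Q^*,\hat W)$. This gives
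$$\varepsilon(\hat Q)\le D(\hat Q,\hat W)-D^*(\hat W)+\tfrac12\varepsilon(\hat Q)+C\Lambda\big(N/s+\sqrt{V/s}\big).$$
Rearrange, take expectations, and use $s\ge n/(2N)$. ∎

## IV. Design in Two Stages

The design of Section III measures every input well enough to learn a decoder for it. The next design first selects an encoder, and learns a decoder only for that encoder.

**Theorem 2:** Fix $\eta>0$. Assume that $k=1$, or that $k\ge2$ and $n\le N^{2+2/k-\eta}$. For every source in $\mathbb B$ there is a procedure with at most two rounds of pilots such that, for every channel,
$$E\,\varepsilon(\hat Q)\le C\left(\frac{N^2}{n\log N}+\sqrt{\frac{NV}{n}}\right).$$

The bound is trivial if $n<2N$. It follows from Theorem 1 if $N$ is bounded, or if $k=1$ and $n>N^3$. We exclude these cases.

Put $\theta=1/2$ if $k=1$, and $\theta=\min(\eta,1)/2$ otherwise. Let $K_0$ be the largest power of two not exceeding $N^{1-\theta}$. Then $K_0\le N/\log^2N$ for large $N$, and $K_0^{-2/k}$ is at most a constant times the bound in the theorem. Put $s=\lfloor n/(2N)\rfloor$ and $L=\lceil(\theta/4)\log_3N\rceil$. Define
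$$u(0)=0,\qquad u(r)=-\frac{1}{2L}\binom Lr(-2)^r\quad(r\ge1).$$
Thus $u(1)=1$ and $|u(r)|\le3^L$. The procedure has three steps.

i) Among encoders using at most $K_0$ inputs, call two equivalent if their vectors $\big(\pi_i,E[X1\{e(X)=i\}]\big)_{i\le N}$ agree after rounding to the nearest multiples of $N^{-3}$. Let $\mathcal E$ contain one encoder from each class.

ii) Send each input $s$ times and store the outputs. For $e\in\mathcal E$, consider the following simulation. Draw a Poisson variable $\nu$ with mean $s/2$. If $\nu>s$, put $T=0$. Otherwise draw $X_1,\dots,X_\nu$ from $P$, and give each $X_t$ an output $J_t$ drawn at random, without replacement, from those stored for input $e(X_t)$. Let $n_j$ be the number of $t$ with $J_t=j$, and let $\bar X_j$ be the mean of the corresponding $X_t$. Put
$$\hat v_j=\frac1{n_j-1}\sum_{t:J_t=j}\|X_t-\bar X_j\|^2,\qquad T=\frac2s\sum_j\big(n_j-u(n_j)\big)\hat v_j,$$
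with $\hat v_j=0$ if $n_j\le1$. Let $\bar T(e)$ be the conditional expectation of $T$ given the stored outputs. Choose $\hat e\in\mathcal E$ minimizing $\bar T$.

iii) Send $\lfloor n/2\rfloor$ fresh source vectors through the channel using $\hat e$. Let $\hat y_j$ be the mean of those producing output $j$, or zero if there are none. Return $(\hat e,\hat y)$.

*Proof of Theorem 2:* Write $Q_e=(e,y^e)$. We have $\log|\mathcal E|\le CK_0\log N$. With a common decoder, equivalent encoders have distortions within $CN^{-2}$ of each other. By Lemma 1, some $e_0\in\mathcal E$ therefore has $\varepsilon(Q_{e_0})\le CK_0^{-2/k}$. Add the decoders $y^e$, $e\in\mathcal E$, to $\mathcal Y_K$ for all $K\ge K_0$. This preserves the properties in Lemma 1, so the second assertion of Lemma 2 applies to every $Q_e$.

Fix $e$. First consider an ideal sample of $\nu$ independent pairs $(X_t,J_t)$ from the true channel, with no restriction on $\nu$. For this sample,
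$$T=\frac2s\sum_t\|X_t-y^e_{J_t}\|^2+R,\qquad R=\frac2s\sum_jR_j, \tag{9}$$
where
$$R_j=(1-u(n_j))\hat v_j-n_j\|\bar X_j-y_j^e\|^2$$
and $R_j=0$ if $n_j=0$. The $R_j$ are independent because $\nu$ is Poisson.

Let $v_j=E[\|X-y_j^e\|^2\mid J=j]\le1$ and $\lambda_j=En_j$. Then $E[R_j\mid n_j]=-u(n_j)v_j$, also when $n_j\le1$. The Laguerre polynomial $\mathcal L_L(x)=\sum_r\binom Lr(-x)^r/r!$ satisfies $|\mathcal L_L(x)|\le e^{x/2}$ for $x\ge0$ [18]. Therefore
$$|ER_j|=v_j\,e^{-\lambda_j}\frac{|1-\mathcal L_L(2\lambda_j)|}{2L}\le\frac1L .$$
Also $\hat v_j\le2$, and Hoeffding's inequality gives $P\{n_j\|\bar X_j-y^e_j\|^2>t\}\le Ce^{-ct}$. Thus each $R_j$ has subexponential norm at most $C3^L$. Take $p=2+\log|\mathcal E|$. The moment form of Bernstein's inequality gives
$$(E|R|^p)^{1/p}\le\frac Cs\Big(\frac NL+3^L(\sqrt{Np}+p)\Big)\le\frac{CN}{s\log N}. \tag{10}$$

On $\{\nu\le s\}$, the simulated sample has the same unconditional distribution as the ideal one. Given the stored outputs, each simulated pair is distributed as if the channel were $\hat W$. Taking conditional expectations in (9) therefore gives
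$$\bar T(e)=P\{\nu\le s-1\}\,D(Q_e,\hat W)+\bar R(e),$$
where $\bar R(e)$ is the conditional expectation of $R1\{\nu\le s\}$. By Jensen's inequality, $\bar R(e)$ also satisfies (10). Since $|\mathcal E|^{1/p}\le3$, it follows that $E\max_e|\bar R(e)|\le CN/(s\log N)$. Moreover, $P\{\nu\ge s\}\le2/s$.

Lemma 2 now shows that, for all $e\in\mathcal E$,
$$|\bar T(e)-D(Q_e,W)|\le\tfrac12\varepsilon(Q_e)+\Gamma,\qquad E\Gamma\le C\Big(\frac N{s\log N}+\sqrt{\frac Vs}\Big).$$
Since $\bar T(\hat e)\le\bar T(e_0)$, we obtain $\varepsilon(Q_{\hat e})\le3\varepsilon(Q_{e_0})+4\Gamma$.

Finally, condition on $\hat e$. Let $q_j$ be the probability of output $j$, and let $M_j$ be its binomial count in step iii). By (2), learning the decoder adds at most $\sum_jq_jE[2/(M_j+1)]\le4N/n$ to the expected distortion. This proves the theorem. ∎

## V. Lower Bounds

**Theorem 3:** Let $X\in\mathbb B$ be nonconstant. There are $c>0$ and $N_0$, depending only on the source, such that the following hold for $N\ge N_0$ and $n\ge1$.

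a) $\displaystyle\Delta_n\ge c\min\Big\{1,\frac{N^2}{n\log N}\Big\}$ and $\displaystyle\Delta^{\rm fix}_n\ge c\min\Big\{1,\frac{N^2}{n}\Big\}$.

b) If $X$ has a bounded density and $n\ge N^{2+2/k}$, then $\displaystyle\Delta_n\ge\frac{c\,N^{1-1/k}}{\sqrt n\,\log N}$.

c) If $k=1$, then $\Delta_n\ge c\min\{1,\sqrt{N\log N/n}\}$.

Comparing with Theorems 1 and 2 gives the minimax rates.

**Corollary 1:** Let $X\in\mathbb B$ be nonconstant, and let $N\ge N_0$.

i) If $k=1$, then for all $n$,
$$\Delta_n\asymp\min\Big\{1,\frac{N^2}{n\log N}+\sqrt{\frac{N\log N}{n}}\Big\},\qquad \Delta_n^{\rm fix}\asymp\min\Big\{1,\frac{N^2}{n}+\sqrt{\frac{N\log N}{n}}\Big\}.$$

ii) If $k\ge2$ and $n\le N^{2+2/k-\eta}$ for a fixed $\eta>0$, then
$$\Delta_n\asymp\min\Big\{1,\frac{N^2}{n\log N}\Big\},\qquad\Delta_n^{\rm fix}\asymp\min\Big\{1,\frac{N^2}{n}\Big\}.$$

iii) If $k\ge2$ and $X$ has a bounded density, then for all $n$,
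$$\frac{c\,r_n}{\log N}\le\Delta_n\le\Delta_n^{\rm fix}\le Cr_n\log^{3/2}N,\qquad r_n=\min\Big\{1,\frac{N^2}n+\frac{N^{1-1/k}}{\sqrt n}\Big\}.$$

Both minimax quantities are nonincreasing in $n$. Hence, as $N\to\infty$, $\Delta_n\to0$ exactly when $n\log N/N^2\to\infty$, and $\Delta_n^{\rm fix}\to0$ exactly when $n/N^2\to\infty$.

### A. Hiding a Useful Input

Each construction starts from a base channel $W^0$ whose first $M=\lfloor N/2\rfloor$ rows equal a common row $w^0$. One of these rows is made more useful than the others. The first lemma is a change-of-measure argument of the kind used for bandit problems [19].

**Lemma 3:** Let $\mu_0,\mu_1$ be distributions on rows, let $b,\tau>0$, and let $s_0\ge1$ be an integer. Under hypothesis $H_i$, $1\le i\le M$, replace row $i$ of $W^0$ by a draw from $\mu_1$, and replace each other row among the first $M$ by an independent draw from $\mu_0$. Call the resulting channel $W$. Assume the following.

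1) Under each $H_i$, with probability at least $0.9$, row $i$ is within $2\tau$ of $w^0$ in $\ell_1$, the other replaced rows are within $b\tau/8$ of $w^0$, and $D^*(W)\le D^*(W^0)-b\tau$.

2) The joint distributions of $s_0$ outputs from a row drawn from $\mu_0$, and from a row drawn from $\mu_1$, are within $0.1$ in total variation.

If $M\ge160/b$ and $n\le Ms_0/10$, then $\Delta_n\ge b\tau/4$.

*Proof:* Let $F_i$ be the event that input $i$ is tested at most $s_0$ times and that the designed encoder has $\pi_i<b/16$. Under $H_0$, draw all of the first $M$ rows from $\mu_0$. In every run, at most $n/s_0+16/b\le M/5$ of the events $F_i$ fail. Thus some $F_i$ has probability at least $0.8$ under $H_0$.

Generate the outputs of every row in advance. The event $F_i$ depends on row $i$ only through its first $s_0$ outputs. By 2), it has probability at least $0.7$ under $H_i$. With probability at least $0.6$, the event in 1) also occurs, and then (1) gives
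$$D(\hat Q,W)\ge D^*(W^0)-2\Big(\frac{b\tau}8+\frac b{16}\cdot2\tau\Big)\ge D^*(W)+\frac{b\tau}2 .\qquad∎$$

For the next lemma, let $K$ be even with $N/4\le K\le N/2$. Suppose $w^0$ gives probability $\kappa/K$ to each of $K$ *marked* outputs, where $0<\kappa\le1/2$. Call $\omega\in\{-1,1\}^K$ *balanced* if its coordinates sum to zero. For such $\omega$ and $0<\gamma\le1$, let $W^\omega$ be $W^0$ with the marked probabilities in one of its first $M$ rows changed to $\kappa(1+\gamma\omega_j)/K$. The value $D^*(W^\omega)$ does not depend on which of these rows is changed.

**Lemma 4:** For every $b\in(0,1]$ there are $c_b>0$ and $N_b$ with the following property. Suppose that $N\ge N_b$, that either $\gamma=1$ or $\gamma\le c_b/\log N$, and that
$$D^*(W^\omega)\le D^*(W^0)-2b\kappa\gamma\quad\text{for all balanced }\omega. \tag{11}$$
If $n\le c_bN^2/(\kappa\gamma^2\log N)$, then $\Delta_n\ge b\kappa\gamma/4$.

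The proof, by moment matching, is in the Appendix.

### B. Proof of Theorem 3

Write $\bar x=EX$, $\sigma^2=E\|X-\bar x\|^2$, and $x_S=E[X\mid X\in S]$. Let $\sigma^2-G$ be the least distortion of a noiseless two-level quantizer. Since $X$ is nonconstant, $0<G\le1$. For every set $A$, decoding $A$ and $A^c$ by their centroids gives distortion
$$\sigma^2-P(A)P(A^c)\|x_A-x_{A^c}\|^2 .$$
Fix a cell $S$ of an optimal two-level quantizer, and put $c_0=\frac12P(S)\|x_S-\bar x\|^2>0$ and $\rho=G/20$.

*Part a):* Let every row of $W^0$ give probability $\kappa/K$ to each marked output and $1-\kappa$ to one further output. Then $D^*(W^0)=\sigma^2$. Take $\gamma=1$. In $W^\omega$, the changed row never produces an output with $\omega_j=-1$. Send $S^c$ by the changed row and $S$ by another row. Decode the outputs with $\omega_j=-1$ as $x_S$, and all others as $\bar x$. The distortion is $\sigma^2-c_0\kappa$, so (11) holds with $b=c_0/2$. Lemma 4, with $\kappa=\min\{1/2,\,c_bN^2/(n\log N)\}$, gives the first bound.

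For pilots chosen in advance, change a row $i$ whose expected number of pilots is at most $n/N$. Let $\omega$ be uniform over the balanced vectors. Suppose $t$ distinct marked outputs are seen from row $i$, so that $Et\le\kappa n/N$. Given the data, $\omega$ is uniform over the balanced vectors equal to $1$ on those outputs. Each remaining coordinate has conditional mean $-t/(K-t)$. Now
$$D(\hat Q,W^\omega)-D(\hat Q,W^0)=\frac\kappa K\sum_j\omega_j\ell_j,$$
where the numbers $\ell_j\in[0,4]$ are determined by $\hat Q$. The expected excess distortion is therefore at least $c_0\kappa-4\kappa^2n/(NK)$. Take $\kappa=\min\{1/2,\,c_0NK/(8n)\}$.

*Part b):* Use $K$ marked outputs and two labels $\alpha,\beta$. Each of the first $M$ rows produces $\alpha$ with probability $1-\kappa$, and a uniform marked output otherwise. Each remaining row produces $\beta$ with probability $1-\rho$, and one specified marked output otherwise. Every marked output is specified by at least one row. Put
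$$\kappa=\theta^{-1}(\theta K)^{-2/k},$$
where $\theta\in(0,1/2)$ is a small constant to be chosen. Until it is chosen, constants do not depend on $\theta$, and $N$ is taken large depending on $\theta$. In particular, $\kappa\le\rho$.

Take an optimal quantizer for $W^0$, and let $A$ be the set sent by the first $M$ rows. Let $v_A=E[\|X-x_A\|^2;X\in A]$, and define $v_{A^c}$ likewise. For marked $j$ put $a_j=\|y_j-x_A\|^2$, and let $\bar a$ be the average of these numbers. For $x\in A^c$, let $g(x)$ be the marked output specified by its row, and put $F=E[\|X-y_{g(X)}\|^2;X\in A^c]$. The labels are decoded by centroids, so
$$D^*(W^0)=v_A+(1-\rho)v_{A^c}+\kappa P(A)\bar a+\rho F. \tag{12}$$
Using the partition $S,S^c$ shows that $D^*(W^0)\le\sigma^2-G+8\rho$. By (12), $v_A+v_{A^c}\le\sigma^2-G/2$. Thus both $A$ and $A^c$ have probability at least $p_0=G/8$.

Compare with the quantizer that keeps $A$, uses $\lceil\theta K\rceil$ marked outputs as a $C(\theta K)^{-1/k}$-net for encoding $A^c$, and decodes the other marked outputs as $x_A$. Optimality and (12) give
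$$\kappa P(A)\bar a+\rho F\le C\kappa\theta+C(\theta K)^{-2/k}.$$
By the choice of $\kappa$,
$$\bar a\le C\theta,\qquad F\le C(\theta K)^{-2/k}. \tag{13}$$

Since the density is bounded, there is $d>0$ such that every ball of radius $2d$ has probability at most $p_0/4$. By (13) and Markov's inequality, there is $r=C(\theta K)^{-1/k}$ with
$$P\{X\in A^c,\ \|X-y_{g(X)}\|>r\}\le p_0/4 .$$
For large $N$ we have $r\le d$. A set of probability at least $p_0/2$ is therefore covered by balls of radius $r$ about codevectors with $a_j\ge d^2$. Using the density bound again, there are at least $cr^{-k}\ge c\theta K$ such indices $j$.

Now fix $\theta$ so small that $2\bar a\le d^2/2$. Every median $a_*$ of the $a_j$ is then at most $d^2/2$. Give $\omega$ the value $-1$ on the largest half of the $a_j$ and $+1$ on the rest. Then
$$\sum_j\omega_ja_j=-\sum_j|a_j-a_*|\le-cK .$$
Send all of $A$ by the changed row of $W^\omega$, and leave the rest of the quantizer as it is. The distortion changes by $P(A)\kappa\gamma K^{-1}\sum_j\omega_ja_j\le-c\kappa\gamma$. The set of rows of $W^0$ is invariant under permutations of the marked outputs, so (11) holds for every balanced $\omega$, with $b$ depending only on the source.

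Since $\kappa\asymp N^{-2/k}$ and $n\ge N^{2+2/k}$, Lemma 4 applies with $\gamma=cN^{1+1/k}/(\sqrt n\log N)$ for small $c$. This proves b).

*Part c):* Choose $K=2^d$ with $N/4<K\le N/2$, and identify the marked outputs with $\mathbb F_2^d$. Each of the first $M$ rows produces $\alpha$ with probability $1-\rho$, and a uniform marked output otherwise. Each remaining row produces $\beta$ with probability $1-\rho$, and otherwise a uniform point of a specified linear hyperplane. Every linear hyperplane is specified by some row.

Take an optimal quantizer, and define $A$ and $a_j$ as before. Let $q_j\le2/K$ be the probability of output $j$ given that the output is marked. The event that the output is marked is independent of $X$, so
$$D^*(W^0)=\sigma^2-(1-\rho)G_1-\rho G_2,$$
where
$$G_1=P(A)P(A^c)(x_A-x_{A^c})^2\le G,\qquad G_2=\min_z\sum_jq_j(y_j-z)^2\le1 .$$
Sending $S$ by the first row and $S^c$ by a single hyperplane row gives distortion at most $\sigma^2-(1-\rho)G-\rho c_0$. Therefore $G_2\ge c_0$ and $G_1\ge G/2$. It follows that $P(A)\ge G/8$ and $(x_A-x_{A^c})^2\ge2G$.

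Assume by symmetry that $x_A<x_{A^c}$. Since $2G(1-\rho)>4\rho$, every $x\le x_A$ is strictly better served by one of the first $M$ rows. Thus almost every point of $A^c$ exceeds $x_A$, and each marked centroid satisfies $y_j\ge x_A$. This implies $|a_j-a_{j'}|\ge(y_j-y_{j'})^2$. Under the uniform distribution on marked outputs, $y_j$ has variance at least $G_2/2\ge c_0/2$. Hence $a_j$ has variance at least $c_0^2/2$.

Put $\phi(j)=(a_j-\bar a)/4$, so that $|\phi|\le1$ and $\sum_j\phi(j)=0$. Let $\mu_0$ be the point mass at $w^0$. Under $\mu_1$, draw a uniform invertible matrix $g$ over $\mathbb F_2$ and change the marked probabilities to $\rho(1-\gamma\phi(gj))/K$, where $0<\gamma\le1$. Such a matrix permutes the hyperplanes. Hence the decoder $j\mapsto y_{gj}$, with the hyperplane rows relabeled, is also optimal for $W^0$. Sending $A$ by the changed row lowers its distortion by at least $P(A)\rho\gamma c_0^2/8$. This verifies condition 1) of Lemma 3 with $\tau=\gamma$ and a constant $b$.

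For independent $g,g'$, put $Z=K^{-1}\sum_j\phi(gj)\phi(g'j)$. If $j,j'$ are distinct and nonzero, then $(gj,gj')$ is a uniform pair of distinct nonzero vectors, so $|E\phi(gj)\phi(gj')|\le C/K$. Consequently $EZ^2\le C/K$. The chi-square divergence of the two distributions in condition 2) is
$$E(1+\rho\gamma^2Z)^{s_0}-1\le e^{s_0\gamma^2}E|Z|\le Ce^{s_0\gamma^2}K^{-1/2}.$$
It tends to zero for $s_0=\lfloor\log K/(4\gamma^2)\rfloor$. Lemma 3 now applies with $\gamma=c\min\{1,\sqrt{N\log N/n}\}$. ∎

## VI. Conclusion

We have studied the cost of not knowing an $N\times N$ channel when designing a quantizer for a known bounded source. For large $N$, the minimax excess distortion was found up to constants for every nonconstant scalar source, and for every nonconstant vector source when $n\le N^{2+2/k-\eta}$. For sources with bounded densities it was found up to logarithmic factors for all $n$. Optimizing for the empirical channel is nearly minimax in these cases. However, a second round of pilots reduces the number needed for consistency by a factor of $\log N$, and further rounds do not change that order.

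The exact logarithmic factors for $k\ge2$ and large $n$ remain open. The designs analyzed here use exhaustive minimization, and it would be useful to know whether the logarithmic gain can be obtained by an efficient algorithm.

## Appendix: Proof of Lemma 4

The argument follows the moment-matching method of [12], [13]. For a single distribution, the testing bound it contains is known from tolerant testing [11], [15]. We prove the form needed in Lemma 3.

*Construction of the Priors:* Put $\delta=b/32$, $B=12/\delta$, and $L=\lceil2\log_2K\rceil$. Let $I=[-1,BL^2]$ if $\gamma=1$, and $I=[-BL,BL]$ otherwise. For small $c_b$ we have $1+\gamma x\ge0$ on $I$ in both cases.

Let $p$ be a polynomial of degree at most $L$ with $|p(x)|\le1+|x|$ on $I$, and put $q(x)=(p(x)-p(0))/x$. Then $|q|\le3$ on $I\setminus(-1,1)$. The polynomial inequalities of Markov, in the first case, and Bernstein, in the second, give $|q'|\le(2/B)\max_I|q|$ on $[-1,1]$. Hence $\max_I|q|\le6$, and
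$$\Big|\frac{p(1)+p(-1)}2-p(0)\Big|=\frac{|q(1)-q(-1)|}2\le\delta .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi$ on $I$ with $\int(1+|x|)\,d|\xi|\le\delta$ such that
$$\int p\,d\xi=\frac{p(1)+p(-1)}2-p(0)$$
for all polynomials of degree at most $L$. Its positive and negative parts $\xi^+,\xi^-$ have equal mass.

Let $\nu_0$ be the normalized sum of $\xi^+$ and the unit mass at zero. Let $\nu_1$ be the normalized sum of $\xi^-$ and the uniform distribution on $\{-1,1\}$. These distributions have the same first $L$ moments. Under $\nu_0$, the mean absolute value is at most $\delta$. A variable with distribution $\nu_1$ can be coupled with a uniform sign so that their mean absolute difference is at most $\delta$.

To draw a row from $\mu_l$, $l=0,1$, take $U_1,\dots,U_K$ independently from $\nu_l$. Change the marked entries of $w^0$ to $\kappa(1+\gamma U_j)/K$, obtaining a nonnegative vector $v$. The row is $v/\|v\|_1$.

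*Condition 1):* Put $\tau=\kappa\gamma$. Since $|U_j|\le BL^2$, Hoeffding's inequality and a union bound give the following with probability tending to one. Every row drawn from $\mu_0$ has $\|U\|_1\le2\delta K$, and the row drawn from $\mu_1$ has $\|U-\omega\|_1\le3\delta K$ for some balanced $\omega$.

Normalization at most doubles the $\ell_1$ distance to a probability vector. The rows drawn from $\mu_0$ are thus within $4\delta\tau=b\tau/8$ of $w^0$. The row drawn from $\mu_1$ is within $6\delta\tau$ of the changed row of $W^\omega$, and hence within $2\tau$ of $w^0$. By (1) and (11),
$$D^*(W)\le D^*(W^\omega)+12\delta\tau\le D^*(W^0)-b\tau .$$

*Condition 2):* The likelihood ratio of a Poisson distribution with mean $a+t$ to one with mean $a$ is
$$\sum_{r\ge0}\frac{t^r\psi_r}{\sqrt{r!\,a^r}},$$
where the Charlier polynomials $\psi_r$ are orthonormal under the latter distribution. Consider two Poisson mixtures whose random means lie in $[a-h,a+h]$ and have the same first $L$ moments. If $h^2/a\le L/(4e)$, the expansion bounds their total variation distance by
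$$\sum_{r>L}\frac{h^r}{\sqrt{r!\,a^r}}\le\sum_{r>L}\Big(\frac{eh^2}{ar}\Big)^{r/2}\le2^{-L}. \tag{14}$$

Put $\lambda=(4eB^2\gamma^2L)^{-1}$ and $s_1=\lambda K/\kappa$. Given $v$, observe independent Poisson counts with means $s_1v_j$. A marked count has mean $\lambda(1+\gamma U_j)$. Bound (14) applies with $a=h=\lambda BL^2$ when $\gamma=1$, and with $a=\lambda$, $h=\lambda\gamma BL$ otherwise. The counts are independent also after averaging over $U$, and the unmarked ones have the same distribution under both priors. The two distributions of the count vector are therefore within $K2^{-L}\le1/K$ in total variation.

Given $v$ and the total count, listing the counted symbols in random order produces an independent sample from $v/\|v\|_1$. The total count is Poisson with mean at least $s_1(1-\kappa)\ge s_1/2$. Since $s_1\to\infty$ uniformly as $N\to\infty$, this count is at least $s_0=\lfloor s_1/4\rfloor$ with probability tending to one. Keeping the first $s_0$ symbols proves condition 2) for large $N$.

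Finally, $s_0$ is at least a constant, depending only on $b$, times $N/(\kappa\gamma^2\log N)$. Lemma 3 completes the proof. ∎
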